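# Conductance, Cut and Degree: Limits of One-Round Distributed Sparse Linear Discriminant Analysis under Label Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and Gu showed that distributed sparse linear discriminant analysis (LDA) attains the centralized rate with one $d$-dimensional message per machine, when all machines have the same class counts. We determine how far this guarantee extends when machines hold different classes. View each class as a vertex, and each machine as an edge joining the classes it holds. With $n$ observations per machine and sparsity $s$, the one-round minimax squared error for the discriminant vector of two classes is of order $s\log d/(n(1+\Gamma))$ in three ranges of message size. For messages of about $d$ numbers, $\Gamma$ is the effective conductance between the two classes. For about $sd$ numbers, it is their minimum cut. For full sufficient statistics, it is the smaller of their degrees. The lower bounds hold for all one-round protocols, and a polynomial-time algorithm matches them up to constants. In particular, single-class machines can destroy the entire benefit of distribution, even with two classes and nearly quadratic total communication.

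## 1 Introduction

When features outnumber observations, LDA needs structural assumptions. Suppose that class $g$ has distribution $N(\mu_g,\Sigma^*)$ on $\mathbb R^d$, and let $\Theta^*=\Sigma^{*-1}$. The Bayes boundary between classes $a$ and $b$ is a hyperplane with normal $\beta^*=\Theta^*(\mu_a-\mu_b)$. For $s$-sparse $\beta^*$, Cai and Liu (2011) apply the Dantzig-type program

$$\mathrm{DS}(A,y,\lambda)=\operatorname*{argmin}_{\beta}\|\beta\|_1\quad\text{subject to}\quad\|A\beta-y\|_\infty\le\lambda \tag{1.1}$$

to the sample covariance $A$ and the difference $y$ of the sample means.

Tian and Gu (2017) spread $N=mn$ observations over $m$ machines. Each machine debiases its solution of (1.1) and sends the resulting vector to a master, which averages and thresholds. They obtain the centralized rate when $m\lesssim\sqrt{N/\log d}/\max(s,s')$, where $s'$ is the row sparsity of $\Theta^*$. They give all machines the same class counts, describe this as no loss of generality, and leave several classes to future work.

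Data holders often specialize, however. One hospital may collect cases and another controls, or each may see only two stages of a disease. This label skew is invisible once the data are pooled. We show that it determines the accuracy of one-round protocols.

Form a multigraph with a vertex for each class and an edge for each machine. Under the conditions of Section 4, the minimax squared error is of order $s\log d/(n(1+\Gamma))$, with $\Gamma$ as follows.

| Numbers sent per worker | An optimal message, besides the means | $\Gamma$ |
|---|---|---|
| $d$ | one covariance–vector product | effective conductance between $a$ and $b$ |
| $sd$ | $s$ columns of the covariance | minimum $a$–$b$ cut |
| $\min(n,d)\,d$ | the whole covariance | $\min(\deg a,\deg b)$ |

The first two rates persist over ranges of budgets that can be polynomially wide. On a single graph, the three values of $\Gamma$ can be of order $1$, $\sqrt m$ and $m$.

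The reason is that class means are cheap to send, whereas the action of $\Sigma^*$ on $\beta^*$ is not. A worker can usefully apply its covariance only to directions that its own classes reveal. With one direction per worker, the master must add contrasts along paths, and their errors add like resistances. With all locally relevant coordinates, the master needs only the workers on a cut.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. Mutual information is $\mathsf I$, Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Logarithms are natural. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend at most on the numbers $K$ and $\varepsilon$ of Section 4. They never depend on the graph or on the number of classes.

## 2 Related Work

Cai and Zhang (2019) established the centralized minimax rate for sparse LDA. One-round debiased averaging is due to Lee et al. (2017) and Battey et al. (2018) for regression, and to Tian and Gu (2017) for LDA. Chen and Sun (2022) treat several classes with the multi-round method of Wang et al. (2017) and Jordan et al. (2019). Their theory requires every class to have a non-vanishing share of every machine.

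Placing about two classes on each client is a standard federated benchmark (McMahan et al., 2017). One-round classifiers for such data are built from second-order statistics (Turazza et al., 2026), or from class means alone to save communication (Goswami et al., 2025). We know of no earlier minimax rate for this problem that depends on the allocation of the classes.

Zhang et al. (2013) and Braverman et al. (2016) prove communication lower bounds for estimation, but at budgets of at most about $d$ bits per machine. Two results for larger budgets are closest to ours. Arjevani and Shamir (2015) show that one round with subquadratic communication can be useless for worst-case quadratic objectives. Dagan and Shamir (2018) prove a quadratic lower bound for finding a hidden correlation, assuming $n\gtrsim d^6$ in the Gaussian case. Our bounds concern independent Gaussian samples, allow $N\ll d$, and depend on the graph.

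We borrow the idea of hiding a correlation from Shamir (2014) and Dagan and Shamir (2018). Bounding what a message reveals through sub-Gaussian concentration follows Barnes et al. (2020). Effective resistance is a classical variance formula in block designs (Bailey and Cameron, 2009) and network meta-analysis (Rücker, 2012), and the weights in (3.3) come from there. In those fields it appears because each site has its own unknown offset. Our model has no site effects, so here it is caused by the communication constraint alone.

## 3 Distributed Sparse Linear Discriminant Analysis under Label Skew

Machine $l\in\{1,\dots,m\}$ holds $n/2$ observations from class $a_l$ and $n/2$ from class $b_l$, where $n$ is even. All observations are independent. We allow $a_l=b_l$, which gives a single-class machine. The *label graph* has the edges $(a_l,b_l)$, and a loop adds two to the degree of its vertex.

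Fix distinct classes $a,b$ that occur in the data. Put

$$\beta_{gg'}=\Theta^*(\mu_g-\mu_{g'}),\qquad\beta^*=\beta_{ab},\qquad\beta^{(l)}=\beta_{a_lb_l}.$$

In a *one-round protocol with budget $B$*, each worker $l\ge2$ sends a $B$-bit function of its data to machine 1, the master. The master outputs $\bar\beta$ from the messages and its own data. The graph and the pair $(a,b)$ are public, and shared randomness is allowed. Lower bounds in this model also apply to a master without data.

An orthogonal transformation turns the data of machine $l$ into its two sample means and $n-2$ residual vectors distributed as $N(0,\Sigma^*)$, all independent. Let $\widehat\delta^{(l)}$ be the difference of the means. Split the residuals in half, and let $\check\Sigma^{(l)}$ and $\widehat\Sigma^{(l)}$ be the average outer products of the two halves.

**Algorithm 1.**

*Worker $l$.*

1. Compute $\widehat\beta^{(l)}=\mathrm{DS}(\check\Sigma^{(l)},\widehat\delta^{(l)},\lambda)$. Keep its $s$ entries of largest magnitude and round them, to obtain $z_l$.
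2. Choose an orthogonal projector $P_l$. In the *vector* version, it projects onto the span of $z_l$. In the *column* version, it projects onto the coordinates in the support of $z_l$. In the *full* version, $P_l=I$.
3. Send the two means, $z_l$, and $\widehat\Sigma^{(l)}P_l$. The last item is described by one vector, by $s$ columns, or by the shorter of $\widehat\Sigma^{(l)}$ and its list of residuals, respectively.

*Master.* Set $P_1=I$, form the pooled means $\widehat\mu_a,\widehat\mu_b$, and compute

$$H=\sum_{l=1}^mP_l,\qquad\widetilde\Sigma=\Big(\sum_{l=1}^m\widehat\Sigma^{(l)}P_l\Big)H^{-1},\qquad\bar\beta=\mathrm{DS}(\widetilde\Sigma,\widehat\mu_a-\widehat\mu_b,\bar\lambda).\tag{3.1}$$

Each number is sent with $C\log(Nd)$ bits, and an infeasible program returns zero.

The messages of Tian and Gu can also be reused. Their debiased estimator is

$$\widetilde\beta^{(l)}=\widehat\beta^{(l)}-\widehat\Theta^{(l)\top}\big(\check\Sigma^{(l)}\widehat\beta^{(l)}-\widehat\delta^{(l)}\big),\tag{3.2}$$

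where column $j$ of $\widehat\Theta^{(l)}$ is $\mathrm{DS}(\check\Sigma^{(l)},e_j,\lambda)$. Replace their uniform average by

$$\bar\beta_{\rm flow}=\mathrm{HT}\Big(\sum_lf_l\widetilde\beta^{(l)},t\Big).\tag{3.3}$$

Here $f$ is the unit electrical flow from $a$ to $b$, and $\mathrm{HT}$ sets entries of magnitude at most $t$ to zero. In their setting $f_l=1/m$.

## 4 Main Theory

The first two assumptions are those of Tian and Gu. Their bounds depend on $\max(s,s')$, and we take $s'\ge s$.

**Assumption 4.1.** The eigenvalues of $\Sigma^*$ lie in $[1/K,K]$, for a constant $K\ge2$.

**Assumption 4.2.** Every row of $\Theta^*$ has at most $s'$ nonzero entries and $\ell_1$ norm at most $M$, where $s'\ge s$ and $M\ge2$.

**Assumption 4.3.** For all classes $g,g'$, the vector $\beta_{gg'}$ is $s$-sparse, $\|\beta_{gg'}\|\le1$, and $\|\mu_g\|_\infty\le d^2$.

The bound on the means serves only to count bits. Let $\mathfrak R(B)$ be the infimum of all $r$ for which some one-round protocol with budget $B$ satisfies
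$$\mathbb P(\|\bar\beta-\beta^*\|^2>r)\le1/4$$
for all parameters obeying Assumptions 4.1–4.3.

**Definition 4.4.** For a real function $\psi$ on the classes, let $\nabla_l\psi=\psi(a_l)-\psi(b_l)$ and $\mathcal E(\psi)=\sum_l(\nabla_l\psi)^2$.

- The *effective conductance* $\Gamma_{\rm cond}$ is the minimum of $\mathcal E(\psi)$ subject to $\psi(a)=1$ and $\psi(b)=0$.
- The *minimum cut* $\Gamma_{\rm cut}$ is the same minimum over $\{0,1\}$-valued functions.
- The *degree* is $\Gamma_{\deg}=\min(\deg a,\deg b)$.

We have $0\le\Gamma_{\rm cond}\le\Gamma_{\rm cut}\le\Gamma_{\deg}\le m$ and $\Gamma_{\deg}\ge1$.

**Condition 4.5.** For a fixed $\varepsilon\in(0,1)$ and sufficiently large constants $C_0,d_0$,
$$s\ge2,\qquad n\ge C_0\,ms\log d,\qquad ms^2\le d^{1-\varepsilon},\qquad d\ge d_0.$$

Up to constants, the requirement on $n$ is weaker than the restriction of Tian and Gu, which reads $n\gtrsim ms'^2\log d$. Our main result is the following lower bound.

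**Theorem 4.6.** *Under Condition 4.5, for every label graph and every $B\ge d$,*
$$\mathfrak R(B)\ge\frac{c\,s\log d}{n}\Bigg/\min\bigg\{1+\Gamma_{\rm cond}+\frac{mB}{s\,d^{1-\varepsilon}},\ \ 1+\Gamma_{\rm cut}+\frac{mB}{\min(n,d)\,d^{1-\varepsilon}},\ \ \Gamma_{\deg}\bigg\}.$$

Within each family of hard instances, $\|\beta^*\|$ is a fixed number in $[1/2,1]$. The bound therefore also holds for estimating the direction of $\beta^*$.

**Theorem 4.7.** *Suppose that Assumptions 4.1 and 4.3 and Condition 4.5 hold. For the vector, column and full versions of Algorithm 1, respectively, let*
$$V=\frac1{1+\Gamma_{\rm cond}},\qquad V=\frac1{1+\Gamma_{\rm cut}}+\frac{m^2s\log d}{n(1+\Gamma_{\rm cut})^2},\qquad V=\frac1{\Gamma_{\deg}}.$$
*Take $\lambda$ and $\bar\lambda$ to be suitable constant multiples of $\sqrt{\log d/n}$ and $\sqrt{V\log d/n}$. Then, with probability at least $1-1/d$,*
$$\|\bar\beta-\beta^*\|^2\le CVs\log d/n.$$

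The two theorems together give the rates announced in Section 1.

**Corollary 4.8.** *Suppose that Condition 4.5 holds.*

1. *If $Cd\log(Nd)\le B\le s\,d^{1-\varepsilon}(1+\Gamma_{\rm cond})/m$, then*
$$\mathfrak R(B)\asymp\frac{s\log d}{n(1+\Gamma_{\rm cond})}.$$
2. *If $Csd\log(Nd)\le B\le\min(n,d)\,d^{1-\varepsilon}(1+\Gamma_{\rm cut})/m$ and $n(1+\Gamma_{\rm cut})\ge m^2s\log d$, then*
$$\mathfrak R(B)\asymp\frac{s\log d}{n(1+\Gamma_{\rm cut})}.$$
3. *If $B\ge C\min(n,d)\,d\log(Nd)$, then $\mathfrak R(B)\asymp s\log d/(n\Gamma_{\deg})$, which is the centralized rate.*

In the first range, the centralized rate is thus attainable if and only if $1+\Gamma_{\rm cond}\gtrsim\Gamma_{\deg}$. The next result shows that, when $\Gamma_{\rm cond}\ge1$, the messages of Tian and Gu are optimal throughout that range under their own restriction on $m$. Only their weights have to change.

**Proposition 4.9.** *Suppose that Assumptions 4.1–4.3 and Condition 4.5 hold, that $n\ge C_0ms'^2\log d$, and that $\Gamma_{\rm cond}>0$. Take $\lambda$ and $t$ to be suitable constant multiples of $\sqrt{\log d/n}$ and $\sqrt{\log d/(n\Gamma_{\rm cond})}$. Then, with probability at least $1-1/d$,*
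$$\|\bar\beta_{\rm flow}-\beta^*\|^2\le\frac{Cs\log d}{n\Gamma_{\rm cond}}.$$

**Remark 4.10.** The obstruction is specific to one round. Suppose that the master first collects the means and broadcasts a pilot estimate, as in Wang et al. (2017). Vector messages then attain the centralized rate on every graph; see the end of Appendix A.2.

## 5 Examples

### 5.1 Cases and Controls

Suppose there are two classes, and exactly $m_0$ machines hold both. Then $\Gamma_{\rm cond}=\Gamma_{\rm cut}=m_0$. Theorem 4.6 and the vector version of Algorithm 1 give

$$\mathfrak R(B)\asymp\frac{s\log d}{n(1+m_0)}\qquad\text{for}\quad Cd\log(Nd)\le B\le\frac{1+m_0}{m}\min(n,d)\,d^{1-\varepsilon}.$$

Single-class workers contribute nothing to this rate.

Now let half of the machines hold only cases and the other half only controls. The pooled sample is balanced, so the centralized rate is $s\log d/N$. Yet every one-round protocol with $mB\le\min(n,d)\,d^{1-\varepsilon}$ has squared error of order at least $s\log d/n$. Reaching the centralized rate requires $B\gtrsim\min(n,d)\,d^{1-\varepsilon}$, nearly the size of a worker's sufficient statistic. This holds already for $s=2$. Equal class counts are therefore a substantive hypothesis in the theorem of Tian and Gu.

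### 5.2 Ordered Stages

Take classes $0,1,\dots,L$, with $a=0$ and $b=L$. Place $L$ machines on each consecutive pair of classes, and $L^2$ single-class machines at each end. Then
$$m=3L^2,\qquad\Gamma_{\rm cond}=1,\qquad\Gamma_{\rm cut}=L,\qquad\Gamma_{\deg}=2L^2+L.$$

For instance, let $m\asymp d^{0.1}$, $s\asymp d^{0.2}$, $n\asymp d^{0.5}$ and $\varepsilon=0.05$. Then $N\ll d$, and Corollary 4.8 gives the following rates.

| Budget | Order of $\mathfrak R(B)$ |
|---|---|
| $Cd\log d\le B\le cd^{1.05}$ | $s\log d/n$ |
| $Cd^{1.2}\log d\le B\le cd^{1.4}$ | $s\log d/(n\sqrt m)$ |
| $B\ge Cd^{1.5}\log d$ | $s\log d/(nm)$ |

## 6 Conclusions and Future Work

Under label skew, the effective number of machines in one-round sparse LDA is a conductance, a cut or a degree, according to the message size. We have not determined the risk between the three ranges. Because of the factor $d^{\varepsilon}$, the first range is nonempty only when $s$ is at least a small power of $d$, and the second only when $n$ is. Our hard instances also use $s'\ge s$, and much sparser precision matrices may permit faster rates.

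## A Proof of the Main Theory

The standard facts (C1)–(C7) used below are stated in Appendix C. The key lemma concerns a sender who is uncertain about the direction $\zeta$ of a signal, and a receiver who knows it. Only the mean of $\zeta$ is charged at full price.

**Lemma A.1.** *Let $\zeta$ be a finitely supported random vector with $\|\zeta\|^2\le\kappa$, and put $\alpha=\|\mathrm{Cov}\,\zeta\|_{\rm op}$. Let $J=(j_1,\dots,j_k)$ be uniform on $\{1,\dots,q\}^k$, with $q\ge2$. Let $Z_1,\dots,Z_k$ be standard Gaussian matrices with $q$ columns. Assume all of these are independent, and put*
$$Y_t=\zeta e_{j_t}^\top+Z_t,\qquad Y=(Y_1,\dots,Y_k).$$
*For $\Lambda\ge1$, define $\tau=\sup_{\|\xi\|^2\le\kappa}\mathbb E[L_\xi\mathbf 1\{L_\xi>\Lambda\}]$, where $L_\xi=\exp(\langle\xi,G\rangle-\|\xi\|^2/2)$ and $G$ is standard Gaussian. If $\Pi$ is a function of $Y$ with at most $2^B$ values, then, for an absolute constant $C$,*
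$$\mathsf I(J;\Pi\mid\zeta)\le\frac k2\big(\|\mathbb E\zeta\|^2+\alpha\big)+C\log q\,\Big(\frac{\Lambda^3\alpha B}q+\frac{k^2e^\kappa}q+k\Lambda\tau\Big).$$

The upper bounds use three further lemmas. The first two follow standard arguments for the Dantzig selector.

**Lemma A.2.** *Suppose that Assumption 4.1 holds and $n\ge C_0s\log d$.*

*(a) For fixed vectors $x,y_1,\dots,y_m$ and $0<t\le n$, with probability at least $1-2e^{-t}$,*
$$\Big|\sum_lx^\top(\widehat\Sigma^{(l)}-\Sigma^*)y_l\Big|\le C\|x\|\Big(\frac tn\sum_l\|y_l\|^2\Big)^{1/2}.$$

*(b) Let $A_l$ be fixed matrices with $\sum_lA_l=I$ and $\sum_lA_l^\top A_l\preceq I$. With probability at least $1-d^{-4}$, the matrix $A=\sum_l\widehat\Sigma^{(l)}A_l$ satisfies $x^\top Ax\ge\|x\|^2/(2K)$ whenever $\|x\|_1\le2\sqrt s\|x\|$.*

*Both statements also hold for the matrices $\check\Sigma^{(l)}$.*

**Lemma A.3.** *Suppose that $x^\top Ax\ge\|x\|^2/(4K)$ whenever $\|x\|_1\le2\sqrt s\|x\|$. Let $\beta$ be $s$-sparse with $\|A\beta-y\|_\infty\le\lambda$. Then $\Delta=\mathrm{DS}(A,y,\lambda)-\beta$ satisfies $\|\Delta\|\le16K\sqrt s\lambda$ and $\|\Delta\|_1\le32Ks\lambda$.*

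**Lemma A.4.** *Suppose that Assumption 4.3 holds and $\|z_l-\beta^{(l)}\|\le\eta\le1$ for all $l\ge2$. For the vector, column and full versions, respectively, $\beta^{*\top}H^{-1}\beta^*$ is at most*
$$\frac{8+2m\eta^2}{1+\Gamma_{\rm cond}},\qquad\frac4{1+\Gamma_{\rm cut}}+\frac{16m^2\eta^2}{(1+\Gamma_{\rm cut})^2},\qquad\frac1m.$$

### A.1 Proof of Theorem 4.6

Let $k=\lfloor s/2\rfloor$ and $q=\lfloor d/(2k)\rfloor$. Then $k\ge s/3$ and $d/4\le kq\le d/2$. Condition 4.5 also gives $\log q\ge\frac13\log d$.

We prove the conductance and cut bounds together, using two choices of a dimension $p$ and a potential $\psi$:

- **(i)** $p=k$, and $\psi$ attains $\Gamma_{\rm cond}$.
- **(ii)** $p=\lfloor d/2\rfloor$, and $\psi$ attains $\Gamma_{\rm cut}$.

In both cases, set
$$T=1+\mathcal E(\psi)+\frac{mB}{\min(n,p)\,d^{1-\varepsilon}},\qquad\rho^2=\frac{c_1k\log d}{nT},$$
where $c_1\le1/32$ is a small constant depending only on $\varepsilon$. By Condition 4.5, $m\rho^2\le1/32$. We show that $\mathfrak R(B)\ge\rho^2/16$.

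**Step 1: the prior.** Call the first $p$ coordinates the *head*. The next $kq$ coordinates form the *tail*, which is divided into $k$ blocks of size $q$. Vectors on either part are extended by zeros to $\mathbb R^d$. Draw the following independently.

- $J$ is uniform on $\{1,\dots,q\}^k$. The tail vector $u=u(J)$ equals $k^{-1/2}$ at position $j_t$ of block $t$, for each $t$, and is zero elsewhere.
- $w$ is uniform among head vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$.
- For every class $g$ and head coordinate $i$, $\sigma_{gi}\in\{\pm1\}$ has mean $-\cos(\pi\psi(g))$.
- $\nu$ is a head vector, uniform on $k^{-1/2}\{1,\dots,d^2\}^p$.

Let $v_g=(\sigma_{gi}w_i)_i$, so that $v_a=w$ and $v_b=-w$. Define
$$\mu_g=\tfrac14(\nu+v_g),\qquad\Sigma^*=(I+\rho uw^\top)(I+\rho uw^\top)^\top.$$
The vectors $u$ and $w$ are orthonormal, so
$$\Theta^*=I-\rho(uw^\top+wu^\top)+\rho^2ww^\top.$$
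Since $\rho\le1/4$, the eigenvalues of $\Sigma^*$ lie in $[9/16,25/16]$. Each row of $\Theta^*$ has at most $2k\le s$ nonzero entries and $\ell_1$ norm at most $1+\rho+\rho^2\le2$.

With $\delta=(v_g-v_{g'})/4$, we have $\|\delta\|\le1/2$ and $\beta_{gg'}=\delta+\langle w,\delta\rangle(\rho^2w-\rho u)$. This vector is $2k$-sparse and has norm at most one. Thus Assumptions 4.1–4.3 hold, and
$$\beta^*=\tfrac12\big((1+\rho^2)w-\rho u\big).$$

We bound the success probability averaged over this prior. We may therefore fix the randomness of the protocol, and also the data in coordinates outside the head and tail, which are independent noise.

**Step 2: reduction to information.** Decode $\widehat J$ so that $-\rho u(\widehat J)/2$ is nearest to the tail of $\bar\beta$. If $\|\bar\beta-\beta^*\|^2\le\rho^2/16$, then $\|u(\widehat J)-u(J)\|\le1$, so $\widehat J$ and $J$ differ in at most $k/2$ places. A Hamming ball of that radius has at most $2^kq^{k/2}$ points. By (C1), for large $d$,
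$$\mathsf I(J;\widehat J)\le\tfrac18k\log q\quad\Longrightarrow\quad\mathbb P\big(\|\bar\beta-\beta^*\|^2\le\rho^2/16\big)\le\tfrac12.\tag{A.1}$$

Modify the experiment by giving each of the $2m$ sample means covariance $(2/n)I$ in place of $(2/n)\Sigma^*$. The residuals are unchanged. Because $\det\Sigma^*=1$ and $\operatorname{tr}\Sigma^*=d+\rho^2$,
$$\mathrm{KL}\big(N(0,\Sigma^*)\,\|\,N(0,I)\big)=\rho^2/2.$$
By Pinsker's inequality, the modification changes any probability by at most $\sqrt{m\rho^2/2}\le1/8$. It suffices to verify the premise of (A.1) in the modified experiment, since the true success probability is then at most $5/8<3/4$.

Let $\theta=(w,\sigma,\nu)$, which is independent of $J$, and let $\Pi_l$ be the message of worker $l$. The machines are independent given $(\theta,J)$. By (C2),
$$\mathsf I(J;\widehat J)\le\frac{n\rho^2}2+\sum_{l\ge2}\mathsf I(J;\Pi_l\mid\theta),\tag{A.2}$$
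where the first term accounts for the master's data.

**Step 3: what an edge reveals about $w$.** Fix $l$, and let $D=v_{a_l}-v_{b_l}$. We claim that
$$\mathbb E\big\|\mathbb E[w\mid D]\big\|^2\le5(\nabla_l\psi)^2,\qquad\|\mathrm{Cov}(w\mid D)\|_{\rm op}\le1/p.\tag{A.3}$$
Note that $\mathbb Ew=0$ and $\mathrm{Cov}\,w=I_p/p$. This settles the claim whenever $D$ is identically zero, in particular for loops.

In case (ii), each $v_g$ equals $w$ or $-w$, according to its side of the cut. Either $\nabla_l\psi=0$ and $D=0$, or $|\nabla_l\psi|=1$ and $D$ determines $w$. The claim follows.

In case (i) with $a_l\ne b_l$, the pairs $(w_i,D_i)$ are independent over $i$. The conditional covariance is therefore diagonal, with entries at most $1/k$. Let $h,h'$ be the means of $\sigma_{a_li},\sigma_{b_li}$, and let $\omega=\sqrt k\,w_i$. Then
$$\mathbb P(\sqrt kD_i=\pm2\mid\omega)=\frac{1-hh'\pm(h-h')\omega}4,\qquad\mathbb P(D_i=0\mid\omega)=\frac{1+hh'}2.$$
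If $hh'=1$, then $D=0$. Otherwise, write $h=-\cos(x+y)$ and $h'=-\cos(x-y)$, with $y=\pi\nabla_l\psi/2$. Bayes' rule gives
$$\mathbb E\big\|\mathbb E[w\mid D]\big\|^2=\frac{(h-h')^2}{2(1-hh')}=\frac{2\sin^2x\,\sin^2y}{\sin^2x+\sin^2y}\le2y^2\le5(\nabla_l\psi)^2.$$
This proves (A.3).

**Step 4: one worker.** Let $X\in\mathbb R^{(n-2)\times p}$ contain the heads of the residuals of worker $l$. It is standard Gaussian and independent of $(\theta,J)$. Block $t$ of the tails is
$$Y_t=\zeta e_{j_t}^\top+Z_t,\qquad\zeta=\rho k^{-1/2}Xw,$$
where the $Z_t$ are independent standard Gaussian matrices.

Let $F$ consist of $\mu_{a_l}$, $\mu_{b_l}$, the worker's two sample means, and $X$. In the modified experiment, $(\theta,F)$ is independent of $(J,Z)$. Given $F$, the message is a function of $Y$. The conditional law of $(J,\Pi_l)$ given $(\theta,F)$ thus depends only on $(\zeta,F)$, and
$$\mathsf I(J;\Pi_l\mid\theta)\le\mathsf I(J;\Pi_l\mid\theta,F)=\mathsf I(J;\Pi_l\mid\zeta,F).$$

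Let $\mathcal A$ be the $F$-measurable event on which both of the following hold:

- $\|Xw'\|^2\le4n$ for every possible value $w'$ of $w$.
- Every head coordinate of $\sqrt k(\nu+v_{a_l})$ lies in $\{2,\dots,d^2-1\}$.

By (C4), $\mathbb P(\mathcal A^c)\le(2p)^ke^{-n/2}+2p/d^2\le2/d$.

Every value of $\nu+v_{a_l}$ allowed by $\mathcal A$ has probability $d^{-2p}$ given $(w,\sigma)$, whatever $(w,\sigma)$ is. Moreover, $F$ is equivalent to the pair $(\nu+v_{a_l},D)$ together with noise independent of $\theta$. Hence, on $\mathcal A$, the law of $w$ given $F$ equals its law given $D$.

Put $\alpha_F=\|\mathrm{Cov}(\zeta\mid F)\|_{\rm op}$. Since $X$ is independent of $D$, (A.3) and (C4) give
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\mathbb E[\zeta\mid F]\|^2\big]\le\frac{5n\rho^2}k(\nabla_l\psi)^2,\qquad\mathbb E[\mathbf 1_{\mathcal A}\alpha_F]\le\frac{\rho^2\,\mathbb E\|X\|_{\rm op}^2}{kp}\le\frac{Cn\rho^2}{k\min(n,p)}.\tag{A.4}$$

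On $\mathcal A$, apply Lemma A.1 conditionally on $F$, with $\kappa=4c_1\log d$ and $\Lambda=d^{\varepsilon/4}$. For $x=12/\varepsilon$,
$$\tau\le\Lambda^{-x}\sup_\xi\mathbb EL_\xi^{1+x}=d^{-3}e^{x(1+x)\kappa/2}.$$
For small $c_1$ and large $d$, we therefore have $\Lambda\tau\le1/d$, $e^\kappa\le d^{\varepsilon/2}$ and $\Lambda^3\log q\le d^\varepsilon$. On $\mathcal A^c$, bound the information by $k\log q$. Using (A.4), $kq\ge d/4$ and $B\ge d$, we obtain
$$\mathsf I(J;\Pi_l\mid\theta)\le Cn\rho^2\Big((\nabla_l\psi)^2+\frac B{\min(n,p)\,d^{1-\varepsilon}}\Big)+\frac{Ck^2}{d^{1-\varepsilon/2}}\,k\log q,$$
with $C$ absolute.

**Step 5: conclusion.** Insert this in (A.2), and use $mk^2\le d^{1-\varepsilon}$. Then
$$\mathsf I(J;\widehat J)\le Cn\rho^2T+Cd^{-\varepsilon/2}k\log q\le C(3c_1+d^{-\varepsilon/2})\,k\log q.$$
For small $c_1$ and large $d$, the premise of (A.1) holds, so $\mathfrak R(B)\ge\rho^2/16$. In case (i), $\min(n,p)=k\ge s/3$. In case (ii), $\min(n,p)\ge\min(n,d)/3$. This proves the conductance and cut bounds.

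For the degree bound, assume by symmetry that $\deg a=\Gamma_{\deg}$. Keep the same $u(J)$, and take $\Sigma^*=I$, $\mu_a=(e_1-\rho u)/2$ and all other means zero, with $\rho^2=c_1k\log d/(n\Gamma_{\deg})$. The assumptions hold, and the tail of $\beta^*$ is again $-\rho u/2$. Only the $n\Gamma_{\deg}/2$ observations of class $a$ depend on $J$. By (C2), the entire data set carries information at most $n\Gamma_{\deg}\rho^2/16\le\frac18k\log q$. Now (A.1) gives $\mathfrak R(B)\ge\rho^2/16$ for every $B$. ∎

### A.2 Proof of Theorem 4.7

Apply Lemma A.2 to each $\check\Sigma^{(l)}$ separately, and a Gaussian tail bound to each $\widehat\delta^{(l)}$. With probability at least $1-Cmd^{-4}$, every $\beta^{(l)}$ is feasible for its local program, and Lemma A.3 applies. Keeping the $s$ largest entries at most doubles the distance to an $s$-sparse vector. Hence, including rounding,
$$\|z_l-\beta^{(l)}\|\le\eta:=C\sqrt{s\log d/n}.$$
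For large $C_0$, Condition 4.5 gives $m\eta^2\le1$. Lemma A.4 then yields $\beta^{*\top}H^{-1}\beta^*\le CV$.

Condition on all sample means and all $\check\Sigma^{(l)}$. This fixes the projectors and leaves the law of the $\widehat\Sigma^{(l)}$ unchanged. The matrices $A_l=P_lH^{-1}$ satisfy
$$\sum_lA_l=I,\qquad\sum_lA_l^\top A_l=H^{-1}\preceq I.$$
Thus Lemma A.2(b) applies to $\widetilde\Sigma$. Lemma A.2(a), with $y_l=A_l\beta^*$ and $x=e_1,\dots,e_d$, gives
$$\|(\widetilde\Sigma-\Sigma^*)\beta^*\|_\infty\le C\sqrt{\beta^{*\top}H^{-1}\beta^*\,\log d/n}\le C\sqrt{V\log d/n}$$
with probability at least $1-d^{-4}$.

Unconditionally, each coordinate of $\widehat\mu_a-\widehat\mu_b$ is Gaussian with variance at most $4K/(n\Gamma_{\deg})$, and $1/\Gamma_{\deg}\le2V$. So $\beta^*$ is feasible in (3.1), even with tolerance $\bar\lambda/2$, outside a further event of probability $d^{-4}$.

It remains to account for rounding. With probability at least $1-d^{-4}$, all transmitted numbers are bounded by a fixed power of $Nd$. The master knows each $P_l$ exactly, because $z_l$ is rounded before $P_l$ is formed. In the vector version, the transmitted vector is $\widehat\Sigma^{(l)}z_l/\|z_l\|$, or zero if $z_l=0$. Since $\|H^{-1}\|_{\rm op}\le1$, using $C\log(Nd)$ bits per number perturbs $\widetilde\Sigma$ in operator norm, and the mean difference in sup-norm, by at most $1/N$. This preserves feasibility and the curvature bound $1/(4K)$. Lemma A.3 and $m\le d$ complete the proof. ∎

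For Remark 4.10, the master computes a pilot $z$ as in step 1 of Algorithm 1, from $\check\Sigma^{(1)}$ and $\widehat\mu_a-\widehat\mu_b$. Then $\|z-\beta^*\|\le\eta$. Every worker uses the projector $P$ onto the span of $z$. For all $x$,
$$\langle x,\beta^*\rangle^2\le8\|Px\|^2+2\eta^2\|x\|^2\le(8/m+2\eta^2)\,x^\top Hx.$$
Taking $x=H^{-1}\beta^*$ gives $\beta^{*\top}H^{-1}\beta^*\le10/m$. The proof above now applies with $V=1/\Gamma_{\deg}$.

### A.3 Proof of Proposition 4.9

Let $\psi$ attain $\Gamma=\Gamma_{\rm cond}$. The unit electrical flow is $f_l=\nabla_l\psi/\Gamma$. The first-order condition for $\psi$ gives $\sum_lf_l\nabla_l\chi=\chi(a)-\chi(b)$ for every function $\chi$ on the classes. Therefore
$$\sum_lf_l\beta^{(l)}=\beta^*,\qquad\sum_lf_l^2=1/\Gamma,\qquad\sum_l|f_l|\le\sqrt{m/\Gamma}.$$

Suppressing $l$, the decomposition of Tian and Gu reads
$$\widetilde\beta-\beta=\Theta^*(\widehat\delta-\check\Sigma\beta)+(I-\widehat\Theta^\top\check\Sigma)(\widehat\beta-\beta)+(\widehat\Theta-\Theta^*)^\top(\widehat\delta-\check\Sigma\beta).$$
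Apply Lemmas A.2 and A.3, with sparsity $s'$, to $\beta$ and to every column of $\Theta^*$. With probability at least $1-Cmd^{-3}$, on all machines, these vectors are feasible and are estimated with $\ell_1$ error at most $Cs'\lambda$. By Hölder's inequality, the last two terms have sup-norm at most $Cs'\log d/n$.

For the weighted sum of the first terms, use a Gaussian tail bound and Lemma A.2(a) with $x=\Theta^*e_j$ and $y_l=f_l\beta^{(l)}$. Altogether,
$$\Big\|\sum_lf_l\widetilde\beta^{(l)}-\beta^*\Big\|_\infty\le C\sqrt{\frac{\log d}{n\Gamma}}\Big(1+s'\sqrt{\frac{m\log d}n}\Big)\le t.$$
Thresholding at $t$ removes every coordinate outside the support of $\beta^*$, and leaves an error of at most $2t$ on each of the others. The squared error is at most $4st^2$. ∎

## B Proof of Lemmas in Appendix A

We first record a version of the usual comparison between KL divergence and Hellinger distance under a bounded likelihood ratio (Birgé and Massart, 1998).

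**Lemma B.1.** *Let $j$ have any distribution on $\{1,\dots,q\}$, with $q\ge2$, and let $W$ have conditional law $P_j$. For every law $Q$,*
$$\mathsf I(j;W)\le C\log q\,\big(\mathbb E\,\mathrm{Hel}^2(P_j,Q)+1/q\big).$$

*Proof.* For $x=y^2$ with $y\ge0$,
$$x\log x-x+1\le(4+\log_+x)(y-1)^2.$$
For $y\le1/2$, this holds because the left side is at most one. For $y\ge1/2$, write $y^2=(y-1)^2+(2y-1)$ and use $\log y\le y-1$ on the second part. This bounds the left side by $(3+2\log y)(y-1)^2$.

Let $\pi_j$ be the probabilities of $j$, and let $\bar P=\sum_j\pi_jP_j$. Then $dP_j/d\bar P\le1/\pi_j$ and $\mathsf I(j;W)=\sum_j\pi_j\mathrm{KL}(P_j\|\bar P)$. An index with $\pi_j<q^{-2}$ contributes at most $\pi_j\log(1/\pi_j)\le2q^{-2}\log q$. For every other index, $\mathrm{KL}(P_j\|\bar P)\le(4+2\log q)\mathrm{Hel}^2(P_j,\bar P)$. Finally, the triangle inequality and convexity give $\mathbb E\,\mathrm{Hel}^2(P_j,\bar P)\le4\,\mathbb E\,\mathrm{Hel}^2(P_j,Q)$. ∎

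### B.1 Proof of Lemma A.1

**Removing the mean direction.** Let $P$ project onto the span of $\mathbb E\zeta$, and let $P'=I-P$. Then $P'\zeta$ is centered, and
$$\mathbb E\|P\zeta\|^2\le\|\mathbb E\zeta\|^2+\alpha,\qquad\|\mathbb E[P'\zeta\zeta^\top P']\|_{\rm op}\le\alpha.\tag{B.1}$$
By (C2), $\mathsf I(J;PY\mid\zeta)\le\frac k2\mathbb E\|P\zeta\|^2$. This gives the first term of the lemma, and it remains to bound $\mathsf I(J;\Pi\mid\zeta,PY)$.

Put $W_t=(PY,Y_{<t},\Pi)$. Given $(\zeta,Y_{<t})$, the indices $j_{<t}$ are independent of $(j_t,Y)$. The chain rule therefore gives
$$\mathsf I(J;\Pi\mid\zeta,PY)\le\sum_t\mathsf I(j_t;W_t,j_{<t}\mid\zeta,PY)=\sum_t\mathsf I(j_t;W_t\mid\zeta,PY).\tag{B.2}$$

**Isolating one block.** Fix $t$. Let $\mathbb Q$ be the law under which $Y$ is pure noise. Let $\mathcal M(\xi,j)$ be the law of $W_t$ when $\zeta$ is replaced by the fixed vector $\xi$, $j_t=j$, and the other indices are uniform.

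The laws $\mathcal M(\zeta,j)$ and $\mathcal M(P\zeta,j)$ give the same distribution to $PY$. Under the second, the conditional law of $W_t$ given $PY$ is the same as under $\mathbb Q$. Apply Lemma B.1 conditionally on $(\zeta,PY)$, with this conditional law as the reference. Averaging gives
$$\mathsf I(j_t;W_t\mid\zeta,PY)\le C\log q\,\Big(\mathbb E_{\zeta,j}\mathrm{Hel}^2\big(\mathcal M(\zeta,j),\mathcal M(P\zeta,j)\big)+\frac1q\Big),\tag{B.3}$$
where $j$ is uniform and independent of $\zeta$.

Define $\mathcal M^\circ(\xi,j)$ in the same way, but with every block other than $t$ replaced by pure noise. A block shifted by $\xi$ in a uniform column has $\chi^2$ divergence $(e^{\|\xi\|^2}-1)/q$ from pure noise. By (C3), $\mathrm{Hel}^2(\mathcal M(\xi,j),\mathcal M^\circ(\xi,j))\le ke^\kappa/q$ when $\|\xi\|^2\le\kappa$. Hence
$$\mathrm{Hel}^2\big(\mathcal M(\zeta,j),\mathcal M(P\zeta,j)\big)\le\frac{6ke^\kappa}q+3\,\mathrm{Hel}^2\big(\mathcal M^\circ(\zeta,j),\mathcal M^\circ(P\zeta,j)\big).\tag{B.4}$$

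**Truncation.** For fixed $(\zeta,j)$, put
$$L_1=e^{\langle P\zeta,Y_te_j\rangle-\|P\zeta\|^2/2},\qquad L_2=e^{\langle P'\zeta,Y_te_j\rangle-\|P'\zeta\|^2/2},$$
$$r=\mathbb E_{\mathbb Q}[L_2\mid W_t],\qquad\bar r=\mathbb E_{\mathbb Q}[\min(L_2,\Lambda)\mid W_t].$$
Since $L_1$ is a function of $PY$, the two laws on the right of (B.4) have densities $L_1r$ and $L_1$ relative to the $\mathbb Q$-law of $W_t$. Also, $\mathbb E_{\mathbb Q}[r\mid PY]=1$ and $(\sqrt r-1)^2\le r+1$. Splitting according to whether $L_1\le\Lambda$, their squared Hellinger distance is
$$\mathbb E_{\mathbb Q}\big[L_1(\sqrt r-1)^2\big]\le\Lambda\,\mathbb E_{\mathbb Q}(\sqrt r-1)^2+2\tau.$$
Next, $0\le\bar r\le r$ and $\mathbb E_{\mathbb Q}(r-\bar r)\le\tau\le1$. Since $(\sqrt r-1)^2\le2(r-\bar r)+2(\bar r-1)^2$, it follows that
$$\mathrm{Hel}^2\big(\mathcal M^\circ(\zeta,j),\mathcal M^\circ(P\zeta,j)\big)\le2\Lambda\,\mathrm{Var}_{\mathbb Q}(\bar r)+6\Lambda\tau.\tag{B.5}$$

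**Using the budget.** Take any function $\phi(\zeta,j)$ with $\mathbb E\phi^2\le1$. Regard $L_2$ as a function of $y=P'Y_t$, and set
$$\Phi(y)=\mathbb E_{\zeta,j}\big[\phi(\zeta,j)\min(L_2(y),\Lambda)\big].$$
The map $x\mapsto\min(e^x,\Lambda)$ is $\Lambda$-Lipschitz. By Cauchy–Schwarz and (B.1),
$$|\Phi(y)-\Phi(y')|\le\Lambda\big(\mathbb E_{\zeta,j}\langle P'\zeta,(y-y')e_j\rangle^2\big)^{1/2}\le\Lambda\sqrt{\alpha/q}\,\|y-y'\|_F.$$

Under $\mathbb Q$, the matrix $P'Y_t$ is standard Gaussian on the space of matrices with columns in the range of $P'$. For each value of $W_t$, apply (C5) to the conditional law of $P'Y_t$, and take the supremum over $\phi$. This gives
$$\mathbb E_{\zeta,j}(\bar r-\mathbb E_{\mathbb Q}\bar r)^2\le\frac{2\Lambda^2\alpha}q\,\mathrm{KL}\big(\mathbb Q_{P'Y_t\mid W_t}\,\|\,\mathbb Q_{P'Y_t}\big).$$
Averaging over $W_t$ yields
$$\mathbb E_{\zeta,j}\mathrm{Var}_{\mathbb Q}(\bar r)\le\frac{2\Lambda^2\alpha}q\,\mathsf I_{\mathbb Q}(P'Y_t;W_t).\tag{B.6}$$

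Under $\mathbb Q$, the matrices $PY,P'Y_1,\dots,P'Y_k$ are independent. Therefore
$$\sum_t\mathsf I_{\mathbb Q}(P'Y_t;W_t)=\sum_t\mathsf I_{\mathbb Q}(P'Y_t;\Pi\mid PY,P'Y_{<t})=\mathsf I_{\mathbb Q}(P'Y;\Pi\mid PY)\le B\log2.$$
Combining this with (B.2)–(B.6) proves the lemma. ∎

### B.2 Proof of Lemma A.2

Let $n'=n/2-1$. The sum in (a) consists of independent centered terms, $n'$ for each $l$. The terms for machine $l$ are centered products of Gaussian variables, with sub-exponential norm at most $CK\|x\|\|y_l\|/n'$. Thus (a) follows from (C6) and $t\le n$.

For (b), take $y_l=A_ly$, so that $\sum_l\|y_l\|^2\le\|y\|^2$. Apply (a) with $t=Cs\log d$ to all pairs $x,y$ from $1/4$-nets of the unit spheres on supports of size $s$. There are at most $(9d)^{2s}$ pairs. With probability at least $1-d^{-4}$, all $s$-sparse unit vectors then satisfy
$$|x^\top(A-\Sigma^*)y|\le\delta:=C\sqrt{s\log d/n}.$$

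Now let $\|x\|_1\le2\sqrt s\|x\|$. Split $x$ into $s$-sparse pieces $x_i$, in decreasing order of magnitude. Then $\sum_i\|x_i\|\le\|x\|+\|x\|_1/\sqrt s\le3\|x\|$. Hence $|x^\top(A-\Sigma^*)x|\le9\delta\|x\|^2\le\|x\|^2/(2K)$ for large $C_0$. ∎

### B.3 Proof of Lemma A.3

Let $S$ be the support of $\beta$. Feasibility of $\beta$ and minimality of the solution give $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$ and $\|A\Delta\|_\infty\le2\lambda$. Thus $\|\Delta\|_1\le2\sqrt s\|\Delta\|$, and
$$\|\Delta\|^2/(4K)\le\Delta^\top A\Delta\le4\lambda\sqrt s\|\Delta\|.$$
Both bounds follow. ∎

### B.4 Proof of Lemma A.4

*Vector version.* For $x\in\mathbb R^d$, let $\chi(g)=\langle x,\Theta^*\mu_g\rangle$. Then $\nabla_l\chi=\langle x,\beta^{(l)}\rangle$ and $\chi(a)-\chi(b)=\langle x,\beta^*\rangle$. We have $|\nabla_1\chi|\le\|x\|$. For $l\ge2$, the bound $\|z_l\|\le2$ gives $|\nabla_l\chi|\le2\|P_lx\|+\eta\|x\|$. By the definition of conductance,
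$$(1+\Gamma_{\rm cond})\langle x,\beta^*\rangle^2\le\|x\|^2+\mathcal E(\chi)\le(8+2m\eta^2)\,x^\top Hx.$$
Taking $x=H^{-1}\beta^*$ proves the first bound.

*Column version.* Write $\Gamma=\Gamma_{\rm cut}$. If $\Gamma=0$, the claim follows from $H\succeq I$, so let $\Gamma\ge1$. The matrix $H$ is diagonal, and $H_{jj}$ counts the machines whose projector keeps coordinate $j$. The coordinates with $H_{jj}>\Gamma/2$ contribute at most $2/\Gamma$ to $\beta^{*\top}H^{-1}\beta^*$.

Suppose that $H_{jj}\le\Gamma/2$. By (C7), there are $\Gamma$ edge-disjoint paths from $a$ to $b$. At least half of them contain no machine that keeps $j$. Along each such path, $\beta_j^*$ is a signed sum of the numbers $\beta_j^{(l)}=[(I-P_l)\beta^{(l)}]_j$. Therefore
$$|\beta_j^*|\le\frac2\Gamma\sum_l\big|[(I-P_l)\beta^{(l)}]_j\big|.$$
Since $\|(I-P_l)\beta^{(l)}\|\le\eta$, these coordinates contribute at most $(2m\eta/\Gamma)^2$ in total. The second bound follows from $1/\Gamma\le2/(1+\Gamma)$.

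*Full version.* Here $H=mI$. ∎

## C Auxiliary Results

**(C1) Fano's inequality** (Duchi and Wainwright, 2013). Let $J$ be uniform on a finite metric space $\mathcal J$ whose balls of radius $r$ have at most $N_r<|\mathcal J|$ points. Then
$$\mathbb P(\mathrm{dist}(\widehat J,J)\le r)\le\frac{\mathsf I(J;\widehat J)+\log2}{\log(|\mathcal J|/N_r)}.$$

**(C2) Mutual information.** For every law $Q$, $\mathsf I(J;W)\le\mathbb E\,\mathrm{KL}(P_{W\mid J}\|Q)$. If the $W_l$ are independent given $J$, then $\mathsf I(J;W_1,\dots,W_m)\le\sum_l\mathsf I(J;W_l)$.

**(C3) Hellinger distance.** $\mathrm{Hel}$ is a metric and does not increase under measurable maps. Its square is convex, is subadditive over product measures, and is at most the $\chi^2$ divergence.

**(C4) Gaussian matrices** (Vershynin, 2010). Let $X$ be standard Gaussian, with at most $n$ rows and with $p$ columns. Then $\mathbb E\|X\|_{\rm op}^2\le C(n+p)$. For a fixed unit vector $w$, $\mathbb P(\|Xw\|^2>4n)\le e^{-n/2}$.

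**(C5) Gaussian transportation inequality** (Talagrand, 1996). If $\gamma$ is a standard Gaussian measure and $\Phi$ is $L$-Lipschitz, then every probability measure $Q$ satisfies
$$\Big(\int\Phi\,dQ-\int\Phi\,d\gamma\Big)^2\le2L^2\,\mathrm{KL}(Q\|\gamma).$$

**(C6) Bernstein's inequality** (Vershynin, 2010). Let $\xi_i$ be independent and centered, with sub-exponential norms at most $b_i$. With probability at least $1-2e^{-t}$,
$$\Big|\sum_i\xi_i\Big|\le C\Big(\sqrt{t\textstyle\sum_ib_i^2}+t\max_ib_i\Big).$$

**(C7) Menger's theorem.** The maximum number of edge-disjoint $a$–$b$ paths in a multigraph equals its minimum $a$–$b$ cut.
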